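# Ranks of Precision Differences in the Presence of Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the marginal precision matrices of a linear structural equation model with latent variables change under a soft intervention. Existing estimators of the intervention targets use the zero entries of these differences. This paper determines the generic rank of every one of their submatrices. The rank equals the maximum number of disjoint paths in a network built from the causal graph and the changed parameters. The same rule covers differences of covariances and of regression coefficients, and it contains the trek separation theorem as a special case. Ranks lead to a target estimator whose cost is exponential in the rank of the precision difference, instead of the size of its support, when few non-targets are linked to the targets by confounding. Furthermore, they determine the number of true targets within a factor of two under arbitrary confounding, and they distinguish interventions that invariance tests cannot.

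## 1 INTRODUCTION

A fault in a computing system or a drug applied to a cell typically alters a few causal mechanisms and leaves the others intact. Locating these mechanisms, the *intervention targets*, does not require learning the whole causal graph. In a linear structural equation model (SEM), one can subtract the precision matrices of the two settings, so that much of the shared structure cancels.

Varıcı et al. [2022] develop this approach for models with latent variables. Their PreDITEr algorithm computes the marginal precision difference $\Delta_S$ for every subset $S$ of the affected nodes and records which entries vanish. This has two limitations. First, every observed parent of a target is affected, so one target with many parents makes the search exponential. Second, the output is a superset of the targets, called the *effective intervention targets*, which can be much larger than the true set.

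For observational data, it is well known that zeros are only part of the available information. The trek separation theorem [Sullivant et al., 2010] gives the rank of every covariance submatrix, and these ranks reveal structure that conditional independence misses. This suggests the corresponding question for interventions: **what determines the ranks of the submatrices of a precision difference, and what do they reveal about the targets?**

**Our Contributions:** We answer the first part completely for the intervention model of Varıcı et al. [2022], with no restriction on the graph or its latent nodes. Every such rank is generically a maximum flow (Theorem 1). Next, we use ranks to choose which differences to compute. When no target is confounded with a non-target, $2^r$ differences suffice to find the targets, where the rank $r$ is at most twice the number of targets. This holds for all in-degrees, and it extends to any bounded number of non-targets linked to the targets by confounding (Theorem 2). Finally, we bound the number of true targets from both sides (Theorem 3) and give a condition under which ranks locate them along a causal order (Corollary 1).

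Two studies are closest to our main theorem. Sullivant et al. [2010] treat a single covariance matrix. Their theorem does not apply to a difference, in which the shared parameters create cancellations. Bystrova and Devijver [2026] give a graphical condition for one regression coefficient to be invariant. They assume causal sufficiency and fixed noise distributions, and they adopt the converse as a faithfulness assumption. Our criterion is exact, allows latent variables, and covers blocks of every size. For single entries, it remains exact when the noise is fixed (Proposition 1).

## 2 RELATED WORK

**Estimating intervention targets.** Wang et al. [2018] learn changed edges from the invariance of regression coefficients and residual variances. Varıcı et al. [2021] estimate targets in causally sufficient models, with a worst-case cost exponential in the number of affected nodes. With latent variables, Jaber et al. [2020] characterize what independence and invariance tests identify. Yang et al. [2024] narrow the candidate set by first recovering the changing noises, which needs further environments or distributional assumptions. We use only two covariance matrices.

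**Low-rank changes across settings.** Rothenhäusler et al. [2015] use covariance differences to cancel confounding under shift interventions. Squires et al. [2023] show that a single-node intervention changes the precision matrix by rank at most two, and they recover a latent order from the resulting row spaces. Xu and Zhang [2026] use a similar bound for fragmented observations. Li [2026] factors the covariance change of a single confounded target and tests edges through minors of such changes, with known targets. These studies do not characterize the ranks of general submatrices.

**Rank constraints in a single setting.** Trek separation has been refined to cancellation-free formulas [Draisma et al., 2013] and extended to restricted treks [Drton et al., 2020, Sturma and Drton, 2025]. We follow this literature in combining path systems with Menger's theorem. Our network is built from the Bayes-ball rules of Shachter [1998].

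## 3 PRELIMINARIES

Let $\mathcal D=(\mathbf W,\mathbf E)$ be a directed acyclic graph (DAG) on $p$ nodes, divided into observed nodes $\mathbf V$ and latent nodes $\mathbf L$. Latent nodes may have parents. The linear SEM is

$$X=B^\top X+\epsilon,\qquad \mathsf{Cov}(\epsilon)=\Omega=\mathsf{diag}(\omega_v)\succ0,$$

where $B_{uv}=0$ unless $u\to v\in\mathbf E$. The covariance matrix satisfies $\Sigma^{-1}=(\mathrm{Id}-B)\Omega^{-1}(\mathrm{Id}-B)^\top$. Each node counts as its own ancestor and descendant. A set $S\subseteq\mathbf V$ is *ancestral* if it contains all observed ancestors of its members.

**Swept Matrices:** For $S\subseteq\mathbf V$ and $N=\mathbf V\setminus S$, let $\Theta_S\triangleq(\Sigma_{S,S})^{-1}$ and

$$H_S\triangleq\begin{pmatrix}\Theta_S&-\Theta_S\Sigma_{S,N}\\-\Sigma_{N,S}\Theta_S&\Sigma_{N,S}\Theta_S\Sigma_{S,N}-\Sigma_{N,N}\end{pmatrix}.$$

Up to sign, its blocks are the marginal precision matrix of $X_S$, the coefficients of the regression of $X_N$ on $X_S$, and the residual covariance.

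**Ball Graphs:** The digraph $\mathcal B_S$ has two *states* $v^\uparrow$ and $v^\downarrow$ for every $v\in\mathbf W$. They represent a Bayes ball leaving $v$ toward its parents and toward its children, respectively. The table lists the start state $\mathsf{st}(v)$ and the arcs entering the states of $v$. Here $u$ ranges over the parents of $v$, and $c$ over its children.

| Node | $\mathsf{st}(v)$ | Arcs, with weights in parentheses |
|---|---|---|
| $v\notin S$ | $v^\uparrow$ | $c^\uparrow\to v^\uparrow\ (B_{vc})$; $\ v^\uparrow\to v^\downarrow\ (\omega_v)$; $\ u^\downarrow\to v^\downarrow\ (B_{uv})$ |
| $v\in S$ | $v^\downarrow$ | $v^\downarrow\to v^\uparrow\ (1/\omega_v)$; $\ u^\downarrow\to v^\uparrow\ (-B_{uv}/\omega_v)$ |

## 4 PROBLEM STATEMENT

**Soft Intervention Model.** Two settings, marked by superscripts $(1)$ and $(2)$, share the graph $\mathcal D$. The noise variances change on a target set $\mathbf I\subseteq\mathbf V$. The weights change on an arbitrary set $\mathbf E_\Delta$ of edges into $\mathbf I$, which may include edges from latent nodes. All other parameters are shared. A statement holds *generically* if, for fixed $(\mathcal D,\mathbf I,\mathbf E_\Delta)$, it fails only on a Lebesgue null set of parameters.

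Define

$$\bar\Delta_S\triangleq H_S^{(1)}-H_S^{(2)},\qquad \Delta_S\triangleq\Theta_S^{(1)}-\Theta_S^{(2)},\qquad D\triangleq\Sigma^{(2)}_{\mathbf V,\mathbf V}-\Sigma^{(1)}_{\mathbf V,\mathbf V}.$$

Thus $\Delta_S$ is a block of $\bar\Delta_S$, and $D=\bar\Delta_\emptyset$. Let $\mathsf{aff}(S)\triangleq\{v\in S:[\Delta_S]_{v,v}\ne0\}$. The set of *affected nodes* is $S_\Delta\triangleq\mathsf{aff}(\mathbf V)$.

**Effective Targets.** Add a node $F$ with an edge to each target. The set $\mathbf K\supseteq\mathbf I$ of effective targets consists of the observed nodes that no set of other observed nodes d-separates from $F$. We use two standard facts.

- **(F1)** A node $v\in S$ is d-connected to $F$ given $S\setminus\{v\}$ if and only if $\mathcal B_S$ has a path from $v^\downarrow$ to $i^\uparrow$ for some $i\in\mathbf I$ [Shachter, 1998].
- **(F2)** Every $v\in\mathbf V\setminus\mathbf K$ is d-separated from $F$ by its observed proper ancestors [Richardson and Spirtes, 2002, Theorem 4.2].

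**Problem Statement.** The first problem is to express the generic rank of $[\bar\Delta_S]_{A,A'}$ graphically, for all $S,A,A'\subseteq\mathbf V$. The second is to use ranks to learn about $\mathbf K$ and $\mathbf I$ when the graph is unknown. All results are at the population level.

## 5 MAIN RESULTS AND ALGORITHM

**Overview.** We write each entry of a difference as a sum over walks. A walk moves in the first setting, crosses one changed parameter, and finishes in the second setting. Bottlenecks for these walks bound the rank. The main step is to show that the repeated occurrences of the parameters cause no further loss of rank.

### 5.1 THEORETICAL RESULTS

**Definition 1 (Difference Network)** *Take $\mathcal B_S$ and a copy with all arcs reversed, in which state $s$ is denoted by $\tilde s$. The network $\mathcal N_S$ joins them by the following bridges:*

- *$i^\uparrow\to\tilde i^\uparrow$ for every $i\in\mathbf I$;*
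- *$u^\downarrow\to\tilde i^\uparrow$ and $i^\uparrow\to\tilde u^\downarrow$ for every $u\to i\in\mathbf E_\Delta$.*

*Let $\rho_S(A,A')$ be the maximum number of vertex-disjoint paths in $\mathcal N_S$ from $\mathsf{st}(A)$ to the copy of $\mathsf{st}(A')$.*

The network has $4p$ vertices, so $\rho_S(A,A')$ is computable in polynomial time. By Menger's theorem, it is also the smallest size of a vertex set meeting all these paths.

**Theorem 1** *For all $S,A,A'\subseteq\mathbf V$ and all parameter values,*

$$\mathsf{rank}\,[\bar\Delta_S]_{A,A'}\le\rho_S(A,A'),$$

*and equality holds generically.*

Three special cases connect Theorem 1 to earlier work and to our algorithm.

*Trek separation.* Let $S=\mathbf L=\mathbf E_\Delta=\emptyset$ and $\mathbf I=\mathbf V$. Then $D$ has the form of a covariance matrix of $\mathcal D$, and the paths are treks. Theorem 1 becomes the trek separation theorem for DAGs.

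*Diagonal entries.* Every bridge has $i^\uparrow$ or $\tilde i^\uparrow$ as an endpoint for some target $i$. Hence, generically,

$$\mathsf{aff}(S)=\{v\in S:\ v^\downarrow\text{ reaches }i^\uparrow\text{ in }\mathcal B_S\text{ for some }i\in\mathbf I\}.\tag{1}$$

With (F1), this gives the characterization of $\mathbf K$ in Theorem 1 of Varıcı et al. [2022].

*Whole differences.* The same $2|\mathbf I|$ endpoints meet every path. Thus $\mathsf{rank}\,\Delta_S\le2|\mathbf I|$ for every $S$, even when marginalization destroys sparsity.

A determinant in which each free parameter multiplies a rank-one matrix has a classical combinatorial description [Lovász, 1989]. Here an edge weight multiplies a sum of two such matrices, and their contributions could cancel. The next lemma excludes this, because the head of the edge has a free variance.

**Lemma 1 (Symmetrization)** *Let $\mathcal R$ be a finite symmetric relation such that $(s,t)\in\mathcal R$ implies $(s,s)\in\mathcal R$ or $(t,t)\in\mathcal R$. For a real square matrix $M_0$ and real vectors $\alpha_s,\beta_s$, let*

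$$M(\tau)=M_0+\sum_{(s,t)\in\mathcal R}\tau_{st}\,\alpha_s\beta_t^\top .$$

*If $M(\tau)$ is nonsingular for some $\tau$, then it is nonsingular for some symmetric $\tau$.*

For single entries, a change of variance is not needed.

**Proposition 1** *Suppose that only the weights change, and delete the bridges $i^\uparrow\to\tilde i^\uparrow$. The inequality in Theorem 1 still holds, with generic equality when $|A|=|A'|=1$.*

### 5.2 LEARNING ALGORITHM

Call a directed path *hidden* if all its interior nodes are latent. An observed node $u$ is a *projected parent* of $v\neq u$ if there is a hidden path from $u$ to $v$. Two observed nodes are *confounded* if some latent node has hidden paths to both. Let $T$ consist of the targets and all observed nodes joined to a target by a chain of confounded pairs.

For $U\subseteq\mathbf V$, call $v\in U$ a *pivot* of $U$ if

$$\mathsf{rank}\,D_{U\setminus\{v\},\mathbf V}<\mathsf{rank}\,D_{U,\mathbf V}.$$

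Generically, a target becomes a pivot once the non-targets after it have been discarded. Algorithm 1 therefore tries deleting only pivots and the members of an optional input set $Q$. After each deletion, one precision difference discards all nodes that have become invariant.

**Algorithm 1** Rank-Guided Target Estimator

```
1: Input: the two covariance matrices on V, and a set Q ⊆ V
2: U ← V,  P ← Q
3: repeat
4:     for each unprocessed C ⊆ P, in order of increasing size do
5:         S(C) ← ( V ∩ ⋂_{c ∈ C} G(C \ {c}) ) \ C
6:         G(C) ← aff(S(C))               (one precision difference)
7:         U ← U \ ( S(C) \ G(C) )
8:     end for
9:     P ← P ∪ { pivots of U \ Q }
10: until P did not grow
11: Return U
```

**Theorem 2** *Let $r=\mathsf{rank}\,\Delta_{\mathbf V}\le2|\mathbf I|$. Algorithm 1 computes at most $2^{r+|Q|}$ precision differences. Generically, its output contains $\mathbf K$ for every $Q$, and equals $\mathbf K$ whenever $Q\supseteq T\setminus\mathbf I$.*

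If no target is confounded with a non-target, then $\mathbf K=\mathbf I$ and we take $Q=\emptyset$. The targets are then found in $4^{|\mathbf I|}\mathrm{poly}(p)$ arithmetic operations, for any degrees and any confounding elsewhere. This includes all causally sufficient models.

More generally, suppose that a bound $d\le|S_\Delta|$ on $|T\setminus\mathbf I|$ is known. Since $T\subseteq S_\Delta$, intersecting the outputs over all $d$-element sets $Q\subseteq S_\Delta$ gives $\mathbf K$. This uses at most $\binom{|S_\Delta|}{d}2^{r+d}$ differences, compared with $2^{|S_\Delta|}$ for PreDITEr. Ranks cannot remove the exponential dependence on $d$.

**Proposition 2** *Consider a deterministic procedure that adaptively chooses sets $S$ and observes only the ranks of all blocks of $\bar\Delta_S$. Suppose that it generically returns $\mathbf K$ in all models with one target, one latent node, $r=1$, and $|T\setminus\mathbf I|\le d$, where $d\ge1$. Then it uses at least $2^{d-1}$ sets in the worst case.*

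### 5.3 RECOVERING THE TRUE TARGETS

A single target can make every observed node an effective target. The eigenvalues of one precision difference nevertheless determine $|\mathbf I|$ within a factor of two.

**Theorem 3** *Let $\Delta_{\mathbf V}$ have $n_+$ positive and $n_-$ negative eigenvalues. Then*

$$\max(n_+,n_-)\le|\mathbf I|\le n_++n_- ,$$

*where the first inequality always holds and the second holds generically. Moreover, every pair of positive definite matrices is produced by some latent-variable model with exactly $\max(n_+,n_-)$ targets.*

Let $\mathbf I_w$ be the set of targets with a changed incoming weight.

**Corollary 1** *Suppose that there are distinct nodes $u_i\in\mathbf V\setminus\mathbf I$, for $i\in\mathbf I_w$, with $u_i\to i\in\mathbf E_\Delta$. Then, generically, every ancestral set $S$ satisfies*

$$\mathsf{rank}\,\Delta_S=|\mathbf I\cap S|+|\mathbf I_w\cap S| .$$

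Given a causal order, the true targets are then exactly the nodes at which the rank increases along its prefixes. The condition places no restriction on confounding, and it is vacuous when only variances change.

## 6 WORKED EXAMPLES

**Equal zeros and different ranks.** Consider $1\to2\to3$ with a latent parent of $2$ and $3$. The first intervention changes the variance and both incoming weights of node $2$. The second also changes the variance of node $3$. In both cases $\mathbf K=\{2,3\}$ and $\Delta_{\{1\}}=0$, and generically no other $\Delta_S$ has a zero entry. By Corollary 1, however, $\Delta_{\mathbf V}$ has rank two in the first case and three in the second.

For instance, let all parameters start at $1$, and let each changed parameter become $2$. The two covariance differences are

$$\begin{pmatrix}0&1&1\\1&7&8\\1&8&9\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&1&1\\1&7&8\\1&8&10\end{pmatrix},$$

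with determinants $0$ and $-1$. By Theorem 3, no model with one target explains the second pair.

**Large in-degree.** Take the complete DAG on $1,\dots,n$, where $n\ge3$, with arbitrary latent confounders among $2,\dots,n-1$. Let $\mathbf I=\{1,n\}$, and change all weights into $n$. Every observed node is affected, and $r=3$. PreDITEr examines $2^n$ subsets, whereas Algorithm 1 examines at most eight.

## 7 CONCLUSION

We have shown that one flow criterion gives the generic rank of every block of a precision, regression, or covariance difference under soft interventions. These ranks reduce the cost of target estimation and carry information about the true targets that invariance tests miss. We have not analyzed finite samples or run simulations, and an implementation would need statistical rank tests. We also leave open whether Theorem 1 is tight for all blocks when weights change without a change of variance.

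## References

D. Bystrova and E. Devijver. Constraint-based difference graph discovery in a linear setting. *arXiv:2606.13947*, 2026.

J. Draisma, S. Sullivant, and K. Talaska. Positivity for Gaussian graphical models. *Advances in Applied Mathematics*, 50, 2013.

M. Drton, E. Robeva, and L. Weihs. Nested covariance determinants and restricted trek separation in Gaussian graphical models. *Bernoulli*, 26, 2020.

A. Jaber, M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. In *Proc. NeurIPS*, 2020.

P. Li. Common-DAG support from targeted covariance changes under confounding. *arXiv:2611.15052*, 2026.

L. Lovász. Singular spaces of matrices and their application in combinatorics. *Boletim da Sociedade Brasileira de Matemática*, 20, 1989.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

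D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. BackShift: Learning causal cyclic graphs from unknown shift interventions. In *Proc. NeurIPS*, 2015.

R. D. Shachter. Bayes-Ball: The rational pastime. In *Proc. UAI*, 1998.

C. Squires, A. Seigal, S. Bhate, and C. Uhler. Linear causal disentanglement via interventions. In *Proc. ICML*, 2023.

N. Sturma and M. Drton. Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. *arXiv:2507.18170*, 2025.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 2010.

B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Scalable intervention target estimation in linear models. In *Proc. NeurIPS*, 2021.

B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Intervention target estimation in the presence of latent variables. In *Proc. UAI*, 2022.

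Y. Wang, C. Squires, A. Belyaeva, and C. Uhler. Direct estimation of differences in causal graphs. In *Proc. NeurIPS*, 2018.

H. Xu and C. Zhang. Jigsaw-CRL: Recovering global latent causal order from fragmented multi-client interventions. *arXiv:2608.28991*, 2026.

Y. Yang, S. Salehkaleybar, and N. Kiyavash. Learning unknown intervention targets in structural causal models from heterogeneous data. In *Proc. AISTATS*, 2024.

# Supplementary Material

## A PROOFS OF THE RANK CRITERION

**Proof of Lemma 1.** Among the $\tau$ with $M(\tau)$ nonsingular, choose one with the fewest asymmetric pairs. Suppose that $\tau_{st}\ne\tau_{ts}$, with the indices named so that $(s,s)\in\mathcal R$. Obtain $M_*$ by resetting $\tau_{ts}$ to $\tau_{st}$. By minimality,

$$\det\big(M_*+\gamma\,\alpha_s\beta_s^\top+\delta(\alpha_s\beta_t^\top+\alpha_t\beta_s^\top)\big)=0\quad\text{for all }\gamma,\delta .$$

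Put $c_{jk}=\beta_k^\top\mathsf{adj}(M_*)\alpha_j$. Differentiating at $\gamma=\delta=0$ gives $c_{ss}=0$ and $c_{st}+c_{ts}=0$. Since $M_*$ is singular, its adjugate has rank at most one, so $c_{st}c_{ts}=c_{ss}c_{tt}=0$. Hence $c_{ts}=0$, and

$$\det M(\tau)=\det M_*+(\tau_{ts}-\tau_{st})c_{ts}=0,$$

a contradiction. ■

Fix $S$, and let $N=\mathbf V\setminus S$. For $g\in\mathbb R^{\mathbf V}$, extended by zero on $\mathbf L$, consider the following equations in $x,\zeta\in\mathbb R^{\mathbf W}$:

$$x_v-\sum_uB_{uv}x_u-\omega_v\zeta_v=0\quad(v\in\mathbf W),\tag{2}$$

$$x_v=g_v\quad(v\in S),\qquad\quad \zeta_v-\sum_cB_{vc}\zeta_c=g_v\quad(v\notin S).\tag{3}$$

Put $h=(\mathrm{Id}-B)\zeta$. Then (2) says that $x=\Sigma h$, while (3) fixes $x$ on $S$ and $h$ outside $S$. As $\Sigma_{S,S}$ is invertible, the solution is unique. Block elimination gives

$$H_Sg=(h_S,-x_N).\tag{4}$$

Identify $x_v$ with the state $v^\downarrow$ and $\zeta_v$ with $v^\uparrow$, and write the solution as $Zg$. Label equation (3) for $v$ by $\mathsf{st}(v)$, and equation (2) by the other state of $v$. Solving each equation for its label expresses that state as the weighted sum of its in-neighbors in $\mathcal B_S$, plus $g_v$ if the state is $\mathsf{st}(v)$.

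When $B=0$, the arc-weight matrix has square zero. For fixed variances and small $B$, it follows that $Z_{s,a}$ is the absolutely convergent sum of the weights of all walks from $\mathsf{st}(a)$ to $s$.

Let $\Gamma$ be the symmetric matrix on the states with

$$\Gamma_{i^\uparrow,i^\uparrow}=\omega_i^{(2)}-\omega_i^{(1)},\qquad \Gamma_{u^\downarrow,i^\uparrow}=\Gamma_{i^\uparrow,u^\downarrow}=B^{(2)}_{ui}-B^{(1)}_{ui},$$

and zeros elsewhere. It is supported on the bridges.

**Lemma 2** *We have $\bar\Delta_S=Z^{(1)\top}\Gamma Z^{(2)}$.*

**Proof.** Let $(x,\zeta,h)$ correspond to $g$ in setting 1, and $(x',\zeta',h')$ to $g'$ in setting 2. Both $h$ and $h'$ vanish on $\mathbf L$. By (4) and the symmetry of $H_S^{(1)}$,

$$g^\top\bar\Delta_Sg'=(x_S'^\top h_S-h_N'^\top x_N)-(x_S^\top h_S'-h_N^\top x_N')=x'^\top h-x^\top h'.$$

With $E=B^{(2)}-B^{(1)}$, equation (2) gives

$$x'^\top h=\zeta^\top\Omega^{(2)}\zeta'+x'^\top E\zeta,\qquad x^\top h'=\zeta^\top\Omega^{(1)}\zeta'-x^\top E\zeta'.$$

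Subtracting proves the claim. ■

**Lemma 3** *Suppose that $\mathcal B_S$ has $|A|$ vertex-disjoint paths from $\mathsf{st}(A)$ onto a set $\mathcal S$ of states. Then $\det Z_{\mathcal S,A}$ is a nonzero rational function of $(B,\Omega)$.*

**Proof.** Let $M$ be the coefficient matrix of (2)–(3), with rows labeled as above. The matrix $Z$ consists of the columns $\mathsf{st}(\mathbf V)$ of $M^{-1}$. Delete the rows $\mathsf{st}(A)$ and the columns $\mathcal S$ from $M$ to obtain $M'$. By Jacobi's complementary minor identity, it suffices to show that $\det M'\not\equiv0$.

First replace each occurrence of a parameter in $M$ by its own indeterminate. Match the row of every noninitial path vertex to the column of its predecessor, and match every state off the paths to itself. This gives a nonzero term of $\det M'$. Each row of $M$ has exactly one nonzero constant entry, so a term is determined by its monomial. The term therefore does not cancel.

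Now let $\mathcal R$ contain all pairs $(v^\uparrow,v^\uparrow)$, together with $(u^\downarrow,v^\uparrow)$ and $(v^\uparrow,u^\downarrow)$ for $u\to v\in\mathbf E$. Choose the following vectors:

- $\beta_s$ is the unit vector of column $s$;
- $-\alpha_{v^\uparrow}$ is the unit vector of equation (2) for $v$;
- $-\alpha_{u^\downarrow}$ is the unit vector of equation (3) for $u$ if $u\notin S$, and zero otherwise.

The matrix with separate indeterminates has the form $M(\tau)$ of Lemma 1, and symmetric $\tau$ gives back the original parametrization. Deleting rows and columns preserves this form. Hence Lemma 1 gives $\det M'\not\equiv0$. ■

**Proof of Theorem 1.** (*Upper bound.*) Weight the first half of $\mathcal N_S$ by setting 1, the bridges by $\Gamma$, and the reversed half by setting 2. For small edge weights, Lemma 2 shows that $[\bar\Delta_S]_{a,a'}$ is the sum over all walks from $\mathsf{st}(a)$ to the copy of $\mathsf{st}(a')$.

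By Menger's theorem, a set of $\rho=\rho_S(A,A')$ vertices meets all such walks with $a\in A$ and $a'\in A'$. Split each walk at its first visit to this set. This factors the block into an $|A|\times\rho$ matrix times a $\rho\times|A'|$ matrix. Thus its minors of order $\rho+1$ vanish on an open set. They are rational functions defined at all admissible parameters, so they vanish everywhere.

(*Generic equality.*) Take $\rho$ disjoint paths, with endpoints corresponding to $A_0\subseteq A$ and $A_0'\subseteq A'$. Each uses exactly one bridge, say $s_j\to\tilde t_j$. By Lemma 3, we can fix the parameters of setting 1 so that, with $Z=Z^{(1)}$, both $Z_{\{s_j\},A_0}$ and $Z_{\{t_j\},A_0'}$ are nonsingular. Consider

$$M(\tau)=\sum_{s\to\tilde t\text{ a bridge}}\tau_{st}\,Z_{s,A_0}^\top Z_{t,A_0'} .$$

If $\tau$ is the indicator of the chosen bridges, then $M(\tau)=Z_{\{s_j\},A_0}^\top Z_{\{t_j\},A_0'}$ is nonsingular. The bridges form a relation of the kind in Lemma 1, because the head of every changed edge is a target. Hence $M(\Gamma_0)$ is nonsingular for some symmetric $\Gamma_0$ supported on the bridges.

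Define setting 2 by $\Gamma=\eta\Gamma_0$, which keeps the variances positive for small $\eta$. By Lemma 2,

$$\eta^{-1}[\bar\Delta_S]_{A_0,A_0'}\longrightarrow M(\Gamma_0)\quad\text{as }\eta\to0 .$$

This minor of order $\rho$ is therefore a nonzero rational function, and its zero set is null. ■

**Proof of Proposition 1.** The proof of the upper bound is unchanged. If a path exists, it suffices to find one point, admissible or not, at which the corresponding entry of $Z^{(1)\top}\Gamma Z^{(2)}$ is nonzero.

Put $\omega_v=-1$ on $S$ and $\omega_v=1$ elsewhere. For small $\eta>0$, give an edge weight $-\eta$ if its tail is in $S$, and $\eta$ otherwise. Double the weights on $\mathbf E_\Delta$ in setting 2. The walk sums converge. The negative arcs are exactly those leaving $u^\downarrow$ or entering $\tilde u^\downarrow$ with $u\in S$. Such states occur only at the ends of a walk. Thus all walks with given ends have the same sign, and their sum is nonzero. ■

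## B PROOFS FOR TARGET ESTIMATION

For $i\in\mathbf I$, let $a_i$ be column $i$ of $(\mathrm{Id}-B^{(2)})^{-\top}$, restricted to $\mathbf V$. It equals $1$ at $i$ and vanishes outside the descendants of $i$. Hence $\mathcal A=\mathsf{span}\{a_i\}$ has dimension $|\mathbf I|$. Diagonalizing the two covariance matrices simultaneously by congruence shows that $D$ and $\Delta_{\mathbf V}$ have the same inertia.

**Lemma 4** *We always have $g^\top Dg'=0$ for $g,g'\in\mathcal A^\perp$. Generically, $\mathcal A$ lies in the column space of $D$.*

**Proof.** For $g\in\mathcal A^\perp$, the vector $\zeta=(\mathrm{Id}-B^{(2)})^{-1}g$ vanishes on $\mathbf I$. The two weight matrices differ only in the columns $\mathbf I$, so also $\zeta=(\mathrm{Id}-B^{(1)})^{-1}g$. Define $\zeta'$ likewise. Then $g^\top\Sigma^{(e)}g'=\zeta^\top\Omega^{(e)}\zeta'$ is the same for $e=1,2$.

Adding $\lambda$ to every target variance in setting 2 replaces $D$ by $D_\lambda=D+\lambda\sum_ia_ia_i^\top$. The space

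$$\mathcal M=\{g:\ g^\top D_\lambda g'=0\text{ for all }g'\in\mathcal A^\perp\}$$

does not depend on $\lambda$, and it contains both $\mathcal A^\perp$ and $\ker D_\lambda$. The form $D_\lambda$ descends to $\mathcal M/\mathcal A^\perp$, where $\sum_ia_ia_i^\top$ is positive definite. It is therefore nondegenerate there for all but finitely many $\lambda$. For these $\lambda$, we have $\ker D_\lambda\subseteq\mathcal A^\perp$, which is equivalent to the second claim. Fubini's theorem completes the proof. ■

For $R\subseteq\mathbf V$, let $\mathsf{core}(R)$ consist of the targets in $R$ and the nodes joined to them by chains of confounded pairs within $R$. Let $Y(R)$ be $\mathsf{core}(R)$ together with its projected parents. Both sets depend only on $R\cap T$. If $R$ is ancestral, then $Y(R)\subseteq R$.

We also use the following observation. If $w\notin S$, then $w^\uparrow$ is entered only from the up-state of a child. By induction along a path,

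$$w^\uparrow\text{ is reachable from }\mathsf{st}(S)\ \Longrightarrow\ w\text{ is an ancestor of a node in }S.\tag{5}$$

**Lemma 5** *Generically, the following hold for every ancestral set $R$.*

- *(a) If $Y(R)\subseteq S$, then $Y(R)\subseteq\mathsf{aff}(S)$.*
- *(b) If $Y(R)\subseteq S\subseteq R$, then $\mathsf{aff}(S)=Y(R)$.*

**Proof.** We use (1).

(a) Let $u,v\in S$. The state $v^\uparrow$ is reachable from $v^\downarrow$. It is reachable from $u^\downarrow$ if $u$ is a projected parent of $v$, and from $u^\uparrow$ if $u$ and $v$ are confounded. Concatenating these walks proves (a).

(b) Take a path from $v^\downarrow$, with $v\in S$, to the up-state of a target. By (5), every observed node whose up-state is on the path lies in $R$. Thus there is a first state $w^\uparrow$ on the path with $w\in\mathsf{core}(R)$, and $w\in S$. Consider the last earlier state that belongs to an observed node $u$.

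- Suppose that it is $u^\uparrow$. Since $w^\uparrow$ is entered only from down-states, the path rises through latent nodes, turns, and descends to $w$. Then $u$ and $w$ are confounded, so $u\in\mathsf{core}(R)$. This contradicts the choice of $w$.
- Hence it is $u^\downarrow$. The latent states that follow are all down-states, so $u=w$ or $u$ is a projected parent of $w$. Thus $u\in Y(R)\subseteq S$. No arc enters $u^\downarrow$, so $u=v$.

This proves $\mathsf{aff}(S)\subseteq Y(R)$, and (a) gives equality. ■

In particular, $T\subseteq Y(\mathbf V)=S_\Delta$. Taking $R$ to be the observed ancestors of a node, (b) and (F1) also give $\mathbf K\subseteq T$.

**Proof of Theorem 2.** (*Cost.*) Suppose that the rows of $D$ indexed by $P\setminus Q$ satisfy a linear dependence. Among the nodes involved, take one added earliest. Since $U$ only shrinks, all the others were in $U\setminus Q$ at that time. The chosen node was then not a pivot, a contradiction. Thus $|P|\le r+|Q|$. Each subset of $P$ is processed once.

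(*Soundness.*) By (1) and (F1), a node of $\mathbf K$ belongs to $\mathsf{aff}(S)$ whenever it belongs to $S$. It is therefore never removed from $U$.

(*Completeness.*) Assume that $Q\supseteq T\setminus\mathbf I$, and fix a topological order. Induction on $|C|$ shows that, once $C$ has been processed,

$$U\subseteq G(C)\cup C.\tag{6}$$

Call $C\subseteq T$ *closed* if it contains all descendants in $T$ of its members. Let $R_C$ be the set of observed nodes that descend from no member of $C$, and put $Y_C=Y(R_C)$. For closed $C$, the set $R_C$ is ancestral and $R_C\cap T=T\setminus C$. Hence $Y_C$ avoids $C$ and consists of ancestors of nodes in $T\setminus C$.

*Step 1: every processed closed set $C$ has $G(C)=Y_C$.* By Lemma 5(a) and induction on $|C'|$, both $S(C')$ and $G(C')$ contain $Y_C$ for all $C'\subseteq C$. By Lemma 5(b), it remains to show that $S(C)\subseteq R_C$.

We induct on $|C|$, the empty case being immediate. Let $c$ be the first member of $C$. Then $C\setminus\{c\}$ is closed, so $S(C)\subseteq Y_{C\setminus\{c\}}\setminus\{c\}$. Each node in this set is an ancestor of a node in $T\setminus C$ or a proper ancestor of $c$. In both cases, it lies in $R_C$.

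*Step 2: at termination, $T\subseteq P$.* Otherwise, let $i$ be the last member of $T\setminus P$. Since $T\setminus\mathbf I\subseteq Q\subseteq P$, the node $i$ is a target. By soundness, $i\in U\setminus Q$.

The set $C$ of members of $T$ after $i$ is closed and has been processed. By (6) and Step 1, every member of $U$ after $i$ lies in $C$. Let $J$ be the set of members of $U\setminus Q$ that do not precede $i$. Then $J\subseteq T\setminus Q\subseteq\mathbf I$.

Restricted to $U\setminus Q$, the vectors $a_j$ with $j\in J$ vanish outside $J$ and form a unit triangular matrix on $J$. Their span thus contains the unit vector of $i$. By Lemma 4, this vector lies in the column space of $D_{U\setminus Q,\mathbf V}$. Hence row $i$ is not a combination of the other rows, and line 9 would have added $i$ to $P$. This is a contradiction.

*Step 3: every $v\notin\mathbf K$ is removed.* Let $R$ be the set of observed ancestors of $v$, and put $C=T\setminus R$. This set is closed, and it has been processed by Step 2. Since $R_C\cap T=R\cap T$, Step 1 and Lemma 5(b) give $G(C)=Y(R)=\mathsf{aff}(R)$. By (1), (F1), and (F2), we have $v\notin\mathsf{aff}(R)$. Also $v\notin C$, so (6) gives $v\notin U$. ■

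**Proof of Proposition 2.** Let $\mathbf V=\{1,v\}\cup J$ with $|J|=d-1$, and change only the variance of node $1$. For $J_0\subseteq J$, let $\mathcal D_{J_0}$ be a complete DAG in the order $1,J_0,v,J\setminus J_0$, with a latent source $\ell$ pointing to every observed node except $v$. Let $\mathcal D_*$ be $\mathcal D_\emptyset$ with the edge $\ell\to v$ added.

There is one bridge. By Theorem 1, a block generically has rank one if both $\mathsf{st}(A)$ and $\mathsf{st}(A')$ reach $1^\uparrow$, and rank zero otherwise. The start state of a node reaches both of its states. If $1\notin S$, then $m^\uparrow\to1^\uparrow$ is an arc for every observed $m\ne1$. If $1\in S$, every child $m$ of $\ell$ has the walk $m^\uparrow\to\ell^\uparrow\to\ell^\downarrow\to1^\uparrow$. Hence, in $\mathcal D_*$, every nonempty block has rank one and $v\in\mathbf K$.

In $\mathcal D_{J_0}$, the answers are the same unless $S\cap J=J_0$. Indeed, a node $m\in J_0\setminus S$ gives the arc $v^\uparrow\to m^\uparrow$, and a node $m\in S\cap(J\setminus J_0)$ gives $v^\downarrow\to m^\uparrow$. However, $v\notin\mathbf K$ in this model, because its observed parents separate it from $F$. A procedure that uses fewer than $2^{d-1}$ sets on $\mathcal D_*$ misses some $J_0$, and it errs on $\mathcal D_*$ or on $\mathcal D_{J_0}$. ■

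**Proof of Theorem 3.** By Lemma 4, a subspace on which $D$ is definite meets $\mathcal A^\perp$ only at zero. Its dimension is therefore at most $|\mathbf I|$, which is the first inequality. The second follows from the column space statement of Lemma 4.

For the last claim, put $m=\max(n_+,n_-)$. Pair positive and negative directions of $D$ with opposite values of the form, and take the sum of each pair. Together with $\ker D$, these sums span a space of dimension $|\mathbf V|-m$ on which the form vanishes. Write a basis in reduced echelon form. This gives a partition $\mathbf V=\mathbf I\cup J$ with $|\mathbf I|=m$, and a matrix $\Lambda$, such that $\xi=X_J-\Lambda X_{\mathbf I}$ has the same covariance $\Psi\succ0$ in both settings.

Let $\Phi_e=\mathsf{Cov}^{(e)}(X_{\mathbf I},\xi)$. For small $\eta>0$, the matrices

$$\Psi_0=\Psi-\eta\,\mathrm{Id},\qquad \Xi_e=\Sigma^{(e)}_{\mathbf I,\mathbf I}-\Phi_e\Psi_0^{-1}\Phi_e^\top$$

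are positive definite, since they are so at $\eta=0$. Choose distinct small $\eta_1,\eta_2>0$. With independent standard latent vectors $L$ and $L'$, define setting $e$ by

$$X_{\mathbf I}=\Phi_e\Psi_0^{-1/2}L+(\Xi_e-\eta_e\mathrm{Id})^{1/2}L'+\epsilon_{\mathbf I},\qquad X_J=\Lambda X_{\mathbf I}+\Psi_0^{1/2}L+\epsilon_J,$$

where the noise variances are $\eta_e$ on $\mathbf I$ and $\eta$ on $J$. This model is acyclic and has target set $\mathbf I$. It reproduces the covariance of $(X_{\mathbf I},\xi)$, and hence that of $X_{\mathbf V}$, in both settings. ■

**Proof of Corollary 1.** We compute $\rho_S(S,S)$. By (5), applied to both halves of the network, a path can use only bridges that belong to targets in $S$. All these bridges are met by the states $i^\uparrow$ for $i\in\mathbf I\cap S$ and $\tilde i^\uparrow$ for $i\in\mathbf I_w\cap S$. This gives the upper bound.

For $i\in(\mathbf I\setminus\mathbf I_w)\cap S$, take the path $i^\downarrow\to i^\uparrow\to\tilde i^\uparrow\to\tilde i^\downarrow$. For $i\in\mathbf I_w\cap S$, we have $u_i\in S$, and we take the two paths

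$$i^\downarrow\to i^\uparrow\to\tilde u_i^\downarrow\qquad\text{and}\qquad u_i^\downarrow\to\tilde i^\uparrow\to\tilde i^\downarrow .$$

These paths are disjoint because the $u_i$ are distinct non-targets. Thus $\rho_S(S,S)=|\mathbf I\cap S|+|\mathbf I_w\cap S|$, and Theorem 1 applies. ■
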